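# Convergence and failure of the projected extragradient-like method for pseudomonotone variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projection version of the extragradient-like (golden ratio) method of Chen and Liu, read with parallel transport and with their parameter range, for solvable pseudomonotone Lipschitz variational inequalities. On bounded regions of a Hadamard manifold, sufficiently short forward steps guarantee convergence if and only if the manifold has dimension at most two or constant curvature. In hyperbolic space the admissible step length is independent of the dimension and of the feasible set. In dimension at least three, convergence for every initial stepsize holds only in flat space. On every symmetric Hadamard manifold of nonconstant curvature, including positive definite matrices of order at least two, a single smooth problem defeats both this method and the projected extragradient method for all initial stepsizes in $(0,1]$. A corrected method converges for small stepsizes on compact feasible sets in every Hadamard manifold.

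**MSC:** 47J20; 53C20; 65K15; 90C33

**Keywords:** Variational inequality; Pseudomonotone vector field; Extragradient method; Metric projection; Hadamard manifold

## 1 Introduction

Variational inequalities describe constrained minima, saddle points and Nash equilibria in one format. Németh [1] introduced them on Hadamard manifolds. Given a nonempty closed convex subset $E$ of such a manifold $\mathbb M$ and a vector field $V:E\to T\mathbb M$, one seeks $x\in E$ with

$$\langle V(x),\log_xy\rangle\ge0,\qquad\forall y\in E,\tag{VI}$$

where $\log_x=\exp_x^{-1}$.

In linear spaces, the basic algorithm is the extragradient method of Korpelevich [2]. The golden ratio algorithm of Malitsky [3] needs only one projection and one value of the operator per iteration. Hieu et al. [4] gave a self-adaptive version for equilibrium problems. Its averaging range was enlarged by Alacaoglu et al. [5] and determined sharply by Soe et al. [6].

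On Hadamard manifolds, Ferreira et al. [7], Tang and Huang [8] and Batista et al. [9] combined a line search with a projection onto a separating half-space. This approach depends on the convexity of half-spaces, which is available in constant curvature and on surfaces. Hu et al. [10] analyzed extragradient methods without line search for unconstrained monotone problems, with stepsizes that depend on the distance to a solution. For constrained minimization, the step $x\mapsto P_E(\exp_x(-\lambda V(x)))$ works on general Hadamard manifolds; see Martínez-Rubio et al. [11] and Ferreira et al. [12].

Chen and Liu [13] extended the method of [4] to bifunctions on Hadamard manifolds that are convex in the second variable. They also stated a projection method for (VI), their Algorithm 3.2, and asserted its convergence by analogy, omitting the proof. The assertion does not follow from their theorem on bifunctions. Indeed, by Kristály et al. [14], the functions $y\mapsto\langle v,\log_xy\rangle$ are all convex only when $\mathbb M$ is flat.

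We therefore ask: *on which Hadamard manifolds does this projection method converge?* For solvable pseudomonotone Lipschitz problems and the parameters of [13], Theorem 3.3 gives three answers.

1. On bounded regions, a bound on $\lambda_1\sup\|V\|$, where $\lambda_1$ is the initial stepsize, suffices exactly when $\dim\mathbb M\le2$ or the curvature is constant.
2. For $\dim\mathbb M\ge3$, every initial stepsize works exactly when $\mathbb M$ is flat.
3. For symmetric $\mathbb M$, each problem with compact $E$ is solved with all sufficiently small initial stepsizes exactly when the curvature is constant.

The method uses no half-spaces, and the obstruction lies in the projection onto $E$ itself. In flat space, projection onto a face erases the normal component of a step. In curved space, that component multiplies the tangential step by a positive definite matrix. This is harmless for descent, but a varying matrix can turn a rotation into an outward spiral. To our knowledge, neither this failure nor the classification has been recorded before. The theorem of [13] on bifunctions is not affected.

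Section 2 collects the geometric tools. Section 3 proves convergence, states the classification and gives a corrected method. Section 4 constructs the counterexamples.

## 2 Preliminaries

Throughout, $\mathbb M$ is a smooth finite-dimensional Hadamard manifold. We write $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$, and $P_E$ for the metric projection onto $E$.

**Proposition 2.1** ([1, 15, 16]) *For all $x,y,z\in\mathbb M$,*

$$d^2(x,y)+d^2(y,z)-2\langle\log_yx,\log_yz\rangle\le d^2(x,z).\tag{1}$$

*The map $P_E$ is nonexpansive, and a point $y\in E$ equals $P_E(z)$ if and only if*

$$\langle\log_yz,\log_yw\rangle\le0,\qquad\forall w\in E.\tag{2}$$

*If $E$ is compact and $V$ is continuous, then (VI) has a solution.*

Let $\mathcal R_v$ be the symmetric operator given by $\langle\mathcal R_vq,q\rangle=-\sec(v,q)\|v\wedge q\|^2$. The next expansion is standard.

**Lemma 2.2** *Let $z=\exp_x(-v)$, and let $H(x,v)$ be the Hessian of $\frac12d^2(\cdot,z)$ at $x$. Then $H$ is smooth, $H\ge I$, and, uniformly on bounded sets,*

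$$\tfrac12d^2(\exp_xq,z)=\tfrac12\|v\|^2+\langle v,q\rangle+\tfrac12\langle H(x,v)q,q\rangle+O(\|q\|^3),\tag{3}$$

$$H(x,v)=I+\tfrac13\mathcal R_v+O(\|v\|^3).\tag{4}$$

*Proof* Taylor's formula and (1) give everything except (4). Along $t\mapsto\exp_x(-tv)$, take the Jacobi field with $Z(0)=q$ and $Z(1)=0$. In a parallel frame, $Z''=(1-t)\mathcal R_vq+O(\|v\|^3\|q\|)$. Now use $Hq=-Z'(0)=q+\int_0^1(1-t)Z''\,dt$. □

The convergence proof takes place in the following setting.

**(G)** Either $\dim\mathbb M=2$ and $K$ is a closed ball, or $\mathbb M$ has constant curvature $-1$ and $K=\mathbb M$.

In the next two lemmas, the constants depend on $K$ when $K$ is a ball. They are absolute in the hyperbolic case.

**Lemma 2.3** *Let $K$ be a closed ball in any $\mathbb M$, or let (G) hold. Let $x\in K$, $y=\exp_xp$ and $z=\exp_xq$, with $\|p\|,\|q\|\le1$. Then*

$$P_{z,y}P_{y,x}=P_{z,x}+O(\|p\|),\qquad P_{x,y}\log_yz=q-p+O(\|p\|\|q\|).\tag{5}$$

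*Under (G), there are scalars $a=O(\|p\|)$ and $b=O(\|q\|)$ such that*

$$P_{x,y}\log_yz=(1+a)q-(1+b)p.\tag{6}$$

*Proof* First let $K$ be a ball. The difference of the two transports is smooth in $(x,p,q)$ and vanishes for $p=0$, which gives the first estimate.

The smooth function $e(p,q)=P_{x,y}\log_yz-q+p$ vanishes whenever $p,q$ are linearly dependent. In particular, $D_qe=O(\|p\|)$. Comparing $q$ with its orthogonal projection onto $\mathbb Rp$ gives $\|e\|\le C\|p\wedge q\|$, which completes (5). On a surface, with $p,q$ independent, write $e=aq-bp$. Cramer's rule gives $|a|\le C\|p\|$ and $|b|\le C\|q\|$.

In hyperbolic space, the three points lie in a totally geodesic plane with flat normal bundle. The surface case and homogeneity then apply. □

**Lemma 2.4** *Assume (G) and let $s\in K$. There is a function $\zeta\ge1$ on $K$, with Lipschitz constant $O(1)$, such that the following hold whenever $x,y\in K$ and $p=\log_xy$ is sufficiently short. First,*

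$$d^2(y,s)\le d^2(x,s)-2\langle p,\log_xs\rangle+\zeta(x)\bigl(1+O(\|p\|)\bigr)\|p\|^2.\tag{7}$$

*Second, if $w\in T_x\mathbb M$ and $\langle P_{y,x}w,\log_ys\rangle\le0$, then*

$$\langle w,\log_xs\rangle\le\zeta(x)\bigl(\langle w,p\rangle+O(\|w\|\|p\|^2)\bigr).\tag{8}$$

*All bounds are uniform in $s$.*

*Proof* Put $r=d(\cdot,s)$ and $f=r^2/2$, and denote the metric by $g$. Under (G),

$$\operatorname{Hess}f=\zeta g-(\zeta-1)\,dr\otimes dr,$$

where $\zeta\ge1$ and $\zeta(s)=1$. Moreover,

$$\|\nabla\zeta\|\le C,\qquad\zeta-1\le Cr,\qquad\|\nabla\operatorname{Hess}f\|\le C\zeta.$$

On a surface these bounds follow from compactness, since $\zeta=\Delta f-1$ is jointly smooth in $s$ and $x$. In hyperbolic space they follow from $\zeta=r\coth r$, $0\le\zeta'\le1$ and $\|\nabla dr\|=\coth r$, with operator norms.

Inequality (7) follows from $\operatorname{Hess}f\le\zeta g$. For (8), put $c=(\zeta-1)\,dr(p)/r$ at $x$, with $c=0$ if $x=s$. Then $c=O(\|p\|)$, and Taylor's formula gives

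$$0\le df_y(P_{y,x}w)=(1-c)\,df_x(w)+\zeta(x)\bigl(\langle w,p\rangle+O(\|w\|\|p\|^2)\bigr).$$

Divide by $1-c$ and use $df_x(w)=-\langle w,\log_xs\rangle$. □

## 3 Main result

We call a problem *admissible* if $E$ is nonempty, closed and convex and the following conditions hold.

- **(A1)** $V$ is pseudomonotone on $E$: $\langle V(x),\log_xy\rangle\ge0$ implies $\langle V(y),\log_yx\rangle\le0$.
- **(A2)** For some $L>0$, $\|P_{y,x}V(x)-V(y)\|\le Ld(x,y)$ for all $x,y\in E$.
- **(A3)** Problem (VI) has a solution.

**Algorithm 3.1** (Projected extragradient-like method [13, Algorithm 3.2])

*Initialization:* Choose $x_0,y_0,y_1\in E$, $\lambda_1>0$, $\varphi\in(0,1)$ and $\mu>0$.

*Step 1.* For $n\ge1$, compute

$$x_n=\exp_{y_n}(\varphi\log_{y_n}x_{n-1}),\qquad z_n=\exp_{x_n}\bigl(-\lambda_nP_{x_n,y_n}V(y_n)\bigr),\qquad y_{n+1}=P_E(z_n).$$

*Step 2.* Put $\Lambda_n=\langle P_{y_n,y_{n-1}}V(y_{n-1})-V(y_n),\log_{y_n}y_{n+1}\rangle$. If $\Lambda_n\le0$, set $\lambda_{n+1}=\lambda_n$. Otherwise set

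$$\lambda_{n+1}=\min\Bigl\{\lambda_n,\ \frac{\mu\,\bigl(d^2(y_{n-1},y_n)+d^2(y_n,y_{n+1})\bigr)}{2\Lambda_n}\Bigr\}.$$

*Remark 1* In [13], $y_n$ is written $\bar x_n$, and Step 1 is printed without a transport. One is needed because $V(y_n)$ is not tangent at $x_n$. We use parallel transport, as Step 2 does. The parameters of [13] enter through $\mu=\alpha\delta\theta/(2\varphi)$, and their range is

$$\tfrac12<\varphi<1,\qquad0<\mu<\mu_0:=\frac{2\varphi-1}{2\varphi^2}.\tag{9}$$

*Remark 2* By (A2), $2\Lambda_n\le L\bigl(d^2(y_{n-1},y_n)+d^2(y_n,y_{n+1})\bigr)$. Hence $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\mu/L\}$. If $E$ lies in a totally geodesic submanifold, then $\Lambda_n$ involves only the tangential part of $V$. In that case $L$ may be replaced by the Lipschitz constant of this part.

**Lemma 3.1** *Assume (9) and (G). There is $h>0$, depending only on $\varphi,\mu$ and, in the surface case, on $K$, with the following property. For each admissible problem with $E\subset K$ and $\lambda_1\sup_E\|V\|\le h$, the sequence $d(x_n,s)$ converges for every solution $s$, and*

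$$d(x_n,y_n)\to0,\qquad d(x_n,y_{n+1})\to0.$$

*If $\mathbb M$ is flat, these conclusions hold for every admissible problem and every $\lambda_1>0$.*

*Proof* Fix a solution $s$ and write

$$r_n=d(x_n,s),\qquad\zeta_n=\zeta(x_n),\qquad G_n=d(x_{n-1},y_n),\qquad U_n=d(y_n,y_{n+1}),$$

$$\ell_n^2=U_{n-1}^2+U_n^2+G_{n+1}^2.$$

Nonexpansiveness gives $G_{n+1}\le h$. Since $d(x_n,y_n)=\varphi G_n$, we have $\ell_n=O(h)$ for $n\ge3$. By the triangle inequality, $G_n$ and $d(x_{n-1},y_{n-1})$ are $O(\ell_n)$. We consider only $n$ so large that $|\lambda_n/\lambda_{n\pm1}-1|\le h$.

Define the following vectors at $x_n$:

$$p_n=\log_{x_n}y_n,\quad q_n=\log_{x_n}y_{n+1},\quad v_n=\lambda_nP_{x_n,y_n}V(y_n),\quad m_n=P_{x_n,y_{n+1}}\log_{y_{n+1}}z_n.$$

Both $v_n$ and $m_n$ have norm at most $h$. By (6),

$$m_n=-(1+a_n)v_n-(1+b_n)q_n,\qquad\sigma_n:=\frac{1+a_n}{1+b_n}=1+O(h),\tag{10}$$

with $a_n,b_n=O(h)$. By (A1), inequality (8) applies with $w=v_n$ and $y=y_n$. By (2), it also applies with $w=m_n$ and $y=y_{n+1}$. Multiply the first inequality by $1+a_n$, add the second, and divide by $1+b_n$. This gives

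$$-\langle q_n,\log_{x_n}s\rangle\le\zeta_n\bigl[\sigma_n\langle v_n,p_n-q_n\rangle-G_{n+1}^2+O(h\ell_n^2)\bigr].\tag{11}$$

Let $u_n=\log_{y_n}y_{n+1}$. The two estimates in (5) yield

$$\langle v_n,p_n-q_n\rangle=\lambda_n\Lambda_n-\frac{\lambda_n}{\lambda_{n-1}}\langle P_{y_n,x_{n-1}}v_{n-1},u_n\rangle+O(h\ell_n^2).$$

By (2), $\langle\log_{y_n}z_{n-1},u_n\rangle\le0$. Together with (10) at index $n-1$, this implies

$$-\langle P_{y_n,x_{n-1}}v_{n-1},u_n\rangle\le-\frac1{\sigma_{n-1}\varphi}\langle\log_{y_n}x_n,u_n\rangle.$$

The last inner product is $O(\ell_n^2)$. Hence (1) and Step 2 give

$$2\langle v_n,p_n-q_n\rangle\le\mu(U_{n-1}^2+U_n^2)+\frac{G_{n+1}^2-U_n^2}{\varphi}-\varphi G_n^2+O(h\ell_n^2).\tag{12}$$

Since $x_{n+1}=\exp_{x_n}((1-\varphi)q_n)$, we obtain from (7), (11) and (12) that

$$\frac{r_{n+1}^2-r_n^2}{1-\varphi}\le\zeta_n\Bigl[\mu U_{n-1}^2+\Bigl(\mu-\frac1\varphi\Bigr)U_n^2-\varphi G_n^2+\Bigl(\frac{1-\varphi}{\varphi}-\varphi\Bigr)G_{n+1}^2+O(h\ell_n^2)\Bigr].$$

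Moreover, $G_{n+1}\le\varphi G_n+U_n$ implies

$$\frac{1-\varphi}{\varphi}G_{n+1}^2\le\varphi G_n^2+\frac{1-\varphi}{\varphi^2}U_n^2.$$

We now use a weighted version of the energy in [13]:

$$A_n=\frac{r_n^2}{1-\varphi}+\mu_0\zeta_nU_{n-1}^2.$$

Since $\zeta_{n+1}=\zeta_n(1+O(h))$, the preceding inequalities give

$$A_{n+1}\le A_n-\zeta_n\bigl[(\mu_0-\mu)(U_{n-1}^2+U_n^2)+\varphi G_{n+1}^2-Ch\ell_n^2\bigr].\tag{13}$$

Choose $h$ small enough that $Ch<\min\{\mu_0-\mu,\varphi\}$. Then $A_n$ converges and $\sum\zeta_n\ell_n^2<\infty$. The conclusions follow.

In flat space, $\zeta=1$, $a_n=b_n=0$, and all geometric errors vanish. Only the ratios $\lambda_n/\lambda_{n\pm1}$ contribute an error. Thus (13) holds with $o(1)$ in place of $Ch$, without any bound on $V$. □

**Theorem 3.2** *Assume (9) and let the problem be admissible. Algorithm 3.1 converges to a solution, from all initial points, in each of the following cases.*

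*(a) $\mathbb M$ is flat.*

*(b) $\mathbb M$ has constant curvature $-\kappa<0$ and $\sqrt\kappa\,\lambda_1\sup_E\|V\|\le h(\varphi,\mu)$.*

*(c) $\dim\mathbb M=2$, $E$ lies in a closed ball $K$, and $\lambda_1\sup_E\|V\|\le h(\varphi,\mu,K)$.*

Case (a) is known from [13] and is included for completeness.

*Proof* Rescaling the metric leaves the iterates unchanged, so in (b) we may take $\kappa=1$. By Lemma 3.1, $\{x_n\}$ has a cluster point $x^*\in E$. Passing to the limit in Step 1 gives $x^*=P_E(\exp_{x^*}(-\lambda V(x^*)))$. By (2), $x^*$ is a solution. Hence $d(x_n,x^*)$ converges, and its limit is zero. □

*Remark 3* In hyperbolic space one can always meet the condition in (b) by replacing $V$ with

$$V\big/\max\{1,\sqrt\kappa\,\lambda_1\|V\|/h\}.$$

This preserves (A1) and the solution set. It also preserves (A2), because radial truncation is nonexpansive and commutes with parallel transport. The truncated method therefore solves every admissible problem in hyperbolic space, including those with unbounded $E$. It needs neither $L$ nor a bound on the distance to a solution.

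**Theorem 3.3** *Fix $\varphi,\mu$ as in (9). Say that Algorithm 3.1* succeeds *if $\{x_n\}$ converges to a solution from all initial points.*

*(i) The following are equivalent:*

- *for every closed ball $K$ there is $h>0$ such that the algorithm succeeds on all admissible problems with $E\subset K$ and $\lambda_1\sup_E\|V\|\le h$;*
- *$\dim\mathbb M\le2$, or $\mathbb M$ has constant curvature.*

*(ii) Let $\dim\mathbb M\ge3$. The algorithm succeeds on all admissible problems for all $\lambda_1>0$ if and only if $\mathbb M$ is flat.*

*(iii) Let $\mathbb M$ be a symmetric space. The algorithm succeeds on each admissible problem with compact $E$, for all $\lambda_1$ below a threshold depending on that problem, if and only if $\mathbb M$ has constant curvature.*

*Proof* Each geometric condition is sufficient by Theorem 3.2. Necessity follows from Example 4.1 for (i), from Examples 4.1 and 4.3 for (ii), and from Example 4.2(a) for (iii). □

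The failures can be repaired by reusing the normal vector that the projection supplies. The next scheme still uses one projection and one new value of $V$ per iteration. In flat space it is the method of Malitsky and Tam [17]. Its correction follows ideas of Solodov and Svaiter [18] and Zhang et al. [19].

**Algorithm 3.2** (Corrected method) Choose $x_1=y_1\in E$ and $\lambda>0$. For $n\ge1$, compute

$$z_n=\exp_{x_n}\bigl(-\lambda P_{x_n,y_n}V(y_n)\bigr),\qquad y_{n+1}=P_E(z_n),$$

$$x_{n+1}=\exp_{y_{n+1}}\bigl(\log_{y_{n+1}}x_n-\log_{y_{n+1}}z_n-\lambda V(y_{n+1})\bigr).$$

**Proposition 3.4** *For an admissible problem with compact $E$ on any Hadamard manifold, Algorithm 3.2 converges to a solution for all sufficiently small $\lambda$.*

*Proof* Put $\varepsilon_n=d(x_n,y_n)$ and $G_{n+1}=d(x_n,y_{n+1})$. If $\varepsilon_n\le\frac14$ and $\lambda\sup\|V\|\le\frac14$, then $G_{n+1}\le\frac34$. By (5) and (A2),

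$$\varepsilon_{n+1}\le C\lambda(G_{n+1}+\varepsilon_n),$$

where $C$ depends only on the problem. For small $\lambda$, induction gives $\varepsilon_n\le\frac14$ for all $n$.

Let $s$ be a solution. Both $\log_{y_{n+1}}z_n$ and $V(y_{n+1})$ have nonpositive inner product with $\log_{y_{n+1}}s$. Taylor's formula at $y_{n+1}$ and (1) therefore give

$$d^2(x_{n+1},s)\le d^2(x_n,s)-G_{n+1}^2+C'\varepsilon_{n+1}^2.$$

For small $\lambda$, the quantity $d^2(x_n,s)+\varepsilon_n^2$ thus decreases by at least $\frac12(G_{n+1}^2+\varepsilon_n^2)$ at each step. Conclude as in Theorem 3.2. □

## 4 Counterexamples

In this section $\varphi\in(0,1)$ and $\mu>0$ are arbitrary. All feasible sets are compact and all fields are smooth. Hence (A2) and (A3) hold, and the fields extend to Lipschitz fields on $\mathbb M$.

We use normal coordinates centered at a point $s$, with Euclidean norm $|\cdot|$ and dot product. Within distance $O(\delta)$ of $s$, the Christoffel symbols are $O(\delta)$, and

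$$g=I+O(\delta^2),\qquad P_{x,y}=I+O(\delta^2),\qquad\log_xy=y-x+O(\delta^3).\tag{14}$$

The first two examples use classical averaging [20]. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, let $D=\operatorname{diag}(k_1,k_2)$, and let $\beta(X)$ be the product of the coordinates of $X$. Then $X\cdot DJX=(k_2-k_1)\beta(X)$. A bar denotes the average over rotations, so $\bar\beta=0$ and $\overline{\beta^2}=|X|^4/8$. For a polynomial $u$, define

$$Q_u(X)=\frac{k_2-k_1}{3\pi}\int_0^{2\pi}\theta\,(u\beta)(e^{\theta J}X)\,d\theta.$$

This is a polynomial, and it is a quartic form when $u$ is a quadratic form. Integration by parts gives

$$\tfrac23u(X)\,X\cdot DJX-\nabla Q_u(X)\cdot JX=\tfrac23(k_2-k_1)\,\overline{u\beta}(X).\tag{15}$$

**Example 4.1** *Let $\dim\mathbb M\ge3$ and suppose the curvature is not constant. There is a point $s$ with the following property. For every sufficiently small $t>0$, there is an admissible problem with $\sup_E\|V\|\le2t$, whose feasible set has nonempty interior and lies within distance $t$ of $s$, on which Algorithm 3.1 with $\lambda_1=1$ has a nonconvergent orbit.*

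*Proof* **The problem.** By Schur's lemma, there is a point $s$ at which the sectional curvature depends on the plane. Any two planes meet a common third plane in lines. Hence two planes with a common unit vector $e_3$ have different curvatures. Complete $e_3$ to an orthonormal basis with $\mathcal R_{e_3}e_i=k_ie_i$ for $i=1,2$, where $k_1<k_2$.

In the corresponding normal coordinates write $x=(x',x'')$ with $x'\in\mathbb R^2$. Put $\delta=t^{14}$ and

$$E=\{x:\ |x''|\le C_0\delta(\delta^2-|x|^2)\}.$$

On the ball $|x|\le\delta$, the coordinate functions have Hessian $O(\delta)$, while $\operatorname{Hess}|x|^2\ge2g$. Thus we can fix $C_0$, independently of $t$, so that $a\cdot x''+C_0\delta|x|^2$ is convex on this ball for every unit vector $a$. Then $E$ is compact and convex, with $s$ in its interior. It contains the disc $\{x''=0,\ |x'|\le\delta\}$, and $x''=O(\delta^3)$ on $E$.

Capital letters denote rescaled planar coordinates, such as $X=x'/\delta$. Define

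$$\rho(X)=\Bigl(1+\bigl(\tfrac14-|X|^2\bigr)\beta(X)\Bigr)^{1/2},\qquad V(x)=t\rho(X)\,\bigl(e_3+t^3Jx'+t^6x\bigr).$$

On the unit disc, $\frac58\le\rho^2\le\frac{11}8$, so $\|V\|\le2t$ for small $t$. The field $e_3+t^3Jx'+t^6x$ has a covariant derivative with symmetric part $t^6I+O(\delta)$, so it is monotone on $E$. Its positive multiple $V$ is therefore pseudomonotone.

**One step.** Let $x,y,\xi\in E$, $v=P_{x,y}V(y)$ and $z=\exp_x(-v)$. By (3) and (14),

$$\frac{d^2(\xi,z)-\|v\|^2}{2\delta^2}=F(Y)\cdot(\Xi-X)+\tfrac12H_Y(\Xi-X)\cdot(\Xi-X)+O(\delta).$$

Here $F(Y)=t^4\rho(Y)(JY+t^3Y)$, and $H_Y\ge I$ is the upper $2\times2$ block of $H(s,t\rho(Y)e_3)$. By (4), $H_Y=I+\frac13t^2\rho^2(Y)D+O(t^3)$.

If $|X|\le\frac34$, the minimizer $\Xi^*=X-H_Y^{-1}F(Y)$ of the quadratic part lies in the unit disc. Compare $y^+=P_E(z)$ with $(\delta\Xi^*,0)\in E$. This gives $|Y^+-\Xi^*|^2=O(\delta)$. Since $\sqrt\delta=t^7$,

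$$Y^+=X-t^4\rho(Y)\Bigl[JY-\tfrac13t^2\rho^2(Y)DJY\Bigr]+O(t^7).\tag{16}$$

**A trapped orbit.** Put $\Phi(X)=|X|^2+t^2Q_{\rho^2}(X)$, and start at $x_0=y_0=y_1=\delta e_1/2$. We claim that, for small $t$ and all $n\ge1$,

$$\lambda_n=1,\qquad|Y_n-X_n|\le2t^4,\qquad\tfrac18\le\Phi(X_n)\le\tfrac38.\tag{17}$$

This is clear for $n=1$. Assume it holds up to $n$. Then $\frac13\le|X_n|\le\frac34$, so (16) gives $Y_{n+1}$, and $Y_n$ may be replaced there by $X_n$. Also,

$$X_{n+1}=\varphi X_n+(1-\varphi)Y_{n+1}+O(\delta^2).$$

These formulas give the second assertion at index $n+1$. Together with (15), they yield

$$\Phi(X_{n+1})-\Phi(X_n)=(1-\varphi)t^6\rho(X_n)\frac{k_2-k_1}{12}\Bigl(\frac14-|X_n|^2\Bigr)|X_n|^4+O(t^7).$$

The increment is positive if $\Phi(X_n)\le\frac3{16}$ and negative if $\Phi(X_n)\ge\frac5{16}$. Its absolute value is less than $\frac1{16}$. This proves the third assertion.

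For the first, note that $\Lambda_1=0$. For $n\ge2$,

$$Y_{n+1}-Y_n=(Y_{n+1}-X_n)-\varphi(Y_n-X_{n-1})+O(\delta^2)=-(1-\varphi)t^4\rho(X_n)JX_n+O(t^6).$$

Hence $d^2(y_n,y_{n+1})\ge c\delta^2t^8$ for a fixed $c>0$. On the other hand, $F$ has Lipschitz constant $O(t^4)$, so

$$\Lambda_n=\delta^2\bigl[(F(Y_{n-1})-F(Y_n))\cdot(Y_{n+1}-Y_n)+O(\delta)\bigr]=O(\delta^2t^{12}).$$

Thus $\lambda_{n+1}=1$. All constants are independent of $n$, so (17) follows. Finally, (16) bounds $|X_{n+1}-X_n|$ below by a positive multiple of $t^4$, and the orbit does not converge. □

**Example 4.2** *Let $\mathbb M$ be a symmetric Hadamard manifold of nonconstant curvature. There is a totally geodesic disc $E$, with center $s$, for which the following hold.*

*(a) There is a smooth pseudomonotone field $V$ on $E$, whose only solution is $s$, such that $\inf_nd(x_n,s)>0$ for all $\varphi,\mu$, all $\lambda_1\in(0,1]$ and all $x_0=y_0=y_1\ne s$.*

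*(b) There are strongly monotone fields $V_\varepsilon$ on $E$, with solution $s$ and with uniformly bounded norms and Lipschitz constants, such that the following holds. Given $\varphi,\mu$ and $\lambda_1\in(0,1]$, we have $\inf_nd(x_n,s)>0$ for all sufficiently small $\varepsilon$, when $x_0=y_0=y_1$ lies on the boundary circle.*

*Proof* **The problem.** There are a complete totally geodesic surface $\Sigma$ of constant curvature and a unit normal $\nu$ at a point $s\in\Sigma$ such that $\sec(\nu,e)$ is nonconstant for $e\in T_s\Sigma$. This follows from the structure of symmetric spaces [21]:

- If the rank is at least two, take a maximal flat, a nonzero root $\alpha$ and a unit tangent vector $\nu$ in its root space. Then $\sec(\nu,e)=-\alpha(e)^2$ for unit vectors $e$ tangent to the flat. Choose a plane in the flat on which $\alpha$ does not vanish identically.
- If the rank is one, $\mathbb M$ contains a totally geodesic complex hyperbolic plane. Take a real hyperbolic plane in it, with orthonormal tangent basis $e_1,e_2$, and put $\nu=ie_2$. The two curvatures are in the ratio $1:4$.

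Choose normal coordinates on $\Sigma$ in which the compression of $\mathcal R_\nu$ to $T_s\Sigma$ is $D$, with $k_1<k_2$. Extend $\nu$ to a smooth unit normal field along $\Sigma$. Let $\psi(x)$ be the sum of the two coordinates of $x$, and define

$$V(x)=|x|^4Jx+\psi(x)\nu(x),\qquad V_\varepsilon(x)=\varepsilon Jx+\varepsilon^2x+\psi(x)\nu(x).$$

Let $F$ be the tangential part of the field. Put $\omega(x)=|x|^4$ in case (a) and $\omega=\varepsilon\le\frac1{128}$ in case (b). Fix $E=\{x\in\Sigma:|x|\le R\}$, with $R$ so small that $\omega\le\frac1{128}$ and $\|F(x)\|\le2\omega(x)|x|$ on $E$.

For $x\ne0$, the line $\mathbb Rx$ is a geodesic orthogonal to $Jx$ at $x$. No other geodesic from $x$ meets this line again. Therefore $\langle V(x),\log_xy\rangle$ has the sign of $\det(x,y)$. This proves (A1), and the choice $y=-Jx$ shows that $s$ is the only solution. The field $V_\varepsilon$ is strongly monotone on $E$, since $Jx$ is a Killing field of $\Sigma$ and $x$ is the gradient of $\frac12d^2(\cdot,s)$.

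**Size of the steps.** Write $r_n=|x_n|$, $\omega_n=\omega(x_n)$, $q_n=\log_{x_n}y_{n+1}$ and $v_n=\lambda_nP_{x_n,y_n}V(y_n)$. The vector $q_n$ is tangent to $\Sigma$. From (1) and $d(y_{n+1},z_n)\le\|v_n\|$, we get $\|q_n\|\le2\lambda_n\|F(y_n)\|$.

If $d(x_n,y_n)\le r_n/2$, it follows that $\|q_n\|\le32\lambda_n\omega_nr_n\le r_n/4$. Then $r_{n+1}\ge\frac34r_n$ and $d(x_{n+1},y_{n+1})\le r_{n+1}/3$. By induction,

$$r_{n+1}\ge\tfrac34r_n>0,\qquad d(x_n,y_n)=O(\omega_nr_n),\qquad\|q_n\|=O(\lambda_n\omega_nr_n).\tag{18}$$

**Repulsion.** Let $r_n\le R/2$. Then $y_{n+1}$ is interior to $E$ relative to $\Sigma$. With $\top$ denoting the tangential part, the optimality condition for the projection reads

$$v_n^\top+\bigl(H(x_n,v_n)q_n\bigr)^\top=O(\|q_n\|^2).$$

Parallel transport in $\Sigma$ preserves tangential and normal parts. Hence (18) gives

$$v_n^\top=\lambda_n\omega_n\bigl(Jx_n+O(\omega_nr_n)\bigr),\qquad v_n=\lambda_n\psi(x_n)\nu(x_n)+O(\omega_nr_n).$$

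Using (4), we obtain

$$x_{n+1}=x_n-(1-\varphi)\lambda_n\omega_n\Bigl[Jx_n-\tfrac13\lambda_n^2\psi^2(x_n)DJx_n+O(r_n^4+\omega_nr_n)\Bigr].$$

Let $\lambda=\lim\lambda_n>0$ and $\Phi(x)=|x|^2+\lambda^2Q_{\psi^2}(x)$. Since $\psi^2=|x|^2+2\beta$, identity (15) yields

$$\frac{\Phi(x_{n+1})-\Phi(x_n)}{(1-\varphi)\lambda_n\omega_n}=\frac{k_2-k_1}{6}\lambda^2r_n^4+O\bigl(r_n^5+\omega_nr_n^2+(\lambda_n-\lambda)r_n^4\bigr).\tag{19}$$

The constants do not depend on $\varepsilon$.

We can now choose $N$ and $0<\eta<\min\{r_N,R/2\}$ such that:

- $\frac12|x|^2\le\Phi(x)\le2|x|^2$ for $|x|\le\eta$;
- the right side of (19) is positive whenever $n\ge N$ and $\eta/4\le r_n\le\eta$.

In case (a), $\omega_nr_n^2=r_n^6$, so we take $N$ large and then $\eta$ small. In case (b), Remark 2 gives $\lambda_n\equiv\lambda_1$ for small $\varepsilon$. There we take $N=1$, then $\eta$ small, and finally $\varepsilon$ small.

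Whenever the orbit enters the disc of radius $\eta$ after time $N$, (18) gives $\Phi\ge\frac9{32}\eta^2$. Inside this disc, that inequality implies $r_n\ge\frac38\eta$, so it persists until the orbit leaves. Thus $r_n\ge\frac38\eta$ for all $n\ge N$. □

*Remark 4* Both parts of Example 4.2 hold, for every $\lambda\in(0,1]$, for the projected extragradient method

$$y_n=P_E\bigl(\exp_{x_n}(-\lambda V(x_n))\bigr),\qquad x_{n+1}=P_E\bigl(\exp_{x_n}(-\lambda P_{x_n,y_n}V(y_n))\bigr).$$

Indeed, the first step gives $d(x_n,y_n)\le4\omega_nr_n$. The rest of the proof applies with $q_n=\log_{x_n}x_{n+1}$ and with $1$ in place of $1-\varphi$.

*Remark 5* Consider the positive definite $2\times2$ matrices with the metric $\langle A,B\rangle_X=\operatorname{tr}(X^{-1}AX^{-1}B)$. Here $k_1=0$ and $k_2=\frac12$, and the problem in Example 4.2(a) is

$$E=\bigl\{\operatorname{diag}(e^a,e^b):a^2+b^2\le\tfrac1{16}\bigr\},\qquad V=\begin{pmatrix}-(a^2+b^2)^2\,b\,e^a&b\,e^{(a+b)/2}\\ b\,e^{(a+b)/2}&(a^2+b^2)^2\,a\,e^b\end{pmatrix}.$$

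The off-diagonal entries do not change the left side of (VI). If they are deleted, Algorithm 3.1 runs in a flat plane and converges under (9).

**Example 4.3** *In hyperbolic space of dimension at least three, there is a smooth strongly monotone field on a compact convex set for which Algorithm 3.1 with $\lambda_1=1$ has a nonconstant periodic orbit.*

*Proof* Normalize the curvature to $-1$. Let $\Sigma$ be a totally geodesic plane with a parallel unit normal field $\nu$. For $0\ne f\in T_x\Sigma$ and $N\ge0$, hyperbolic trigonometry gives

$$P_\Sigma\bigl(\exp_x(-f-N\nu)\bigr)=\exp_x(-\tau f),\qquad\tanh(\tau\|f\|)=\|f\|\,\frac{\tanh\sqrt{\|f\|^2+N^2}}{\sqrt{\|f\|^2+N^2}}.\tag{20}$$

Every $\tau\in(0,1]$ arises from some $N$.

**A planar cycle.** Put $c=1-\varphi$. In $\mathbb C$, consider

$$Y_{n+1}=X_n-\tau_naY_n,\qquad X_{n+1}=X_n-c\tau_naY_n,$$

where $\tau_n=1$ for odd $n$ and $\tau_n=\tau$ for even $n$. The map $(X_1,Y_1)\mapsto(X_3,Y_3)$ has the eigenvalue $w$ exactly when

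$$w^2-\bigl(1-c(1+\tau)a+\tau a^2\bigr)w+\varphi^2\tau a^2=0.$$

Fix $w=e^{2\pi i/k}$, with $k\ge2$ so large that $a_0=(1-w)/c$ satisfies $|a_0|<\mu$. We also have $\operatorname{Re}a_0>0$ and $|1-a_0|=|w-\varphi|/c>1$.

For $\tau=0$, the number $a_0$ is a simple root of the equation in $a$, and the eigenvector is $(1,1)$. Hence, for some small $\tau>0$, there are a root $a$ and an eigenvector $(X_1,Y_1)$ with

$$\operatorname{Re}a>0,\qquad|a|<\mu,\qquad X_1\ne0,\qquad|Y_2|>|Y_1|>0.$$

The resulting orbit has period $2k$, and $Y_1,\dots,Y_{2k}$ are distinct. Extend it periodically to all integers $n$.

**Transfer to $\Sigma$.** In normal coordinates on $\Sigma$, and for small $\delta>0$, set

$$x_n=\delta X_n,\qquad y_{n+1}=\exp_{x_n}(c^{-1}\log_{x_n}x_{n+1}),\qquad f_n=-\tau_n^{-1}P_{y_n,x_n}\log_{x_n}y_{n+1}.$$

By (14), $y_n=\delta Y_n+O(\delta^3)$ and $f_n=ay_n+O(\delta^3)\ne0$. Let $E\subset\Sigma$ be a disc about $s$, of radius $O(\delta)$, containing these points. Fix a smooth function $\chi$ with $\chi(0)=1$ and sufficiently small support, and put

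$$F(x)=ax+\sum_{n=1}^{2k}\chi\Bigl(\frac{x-y_n}{\delta}\Bigr)(f_n-ay_n).$$

Then $F(y_n)=f_n$, and the covariant derivative of $F$ on $E$ is $a+O(\delta^2)$. For small $\delta$, the field $F$ is therefore strongly monotone, with Lipschitz constant less than $\mu$.

Choose a smooth function $N$ on $\Sigma$ such that $N(y_n)$ produces the factor $\tau_n$ in (20) for $f=P_{x_n,y_n}f_n$. The field $V=F+N\nu$ is strongly monotone on $E$, and Remark 2 gives $\lambda_n\equiv1$. By (20), $P_\Sigma(z_n)=y_{n+1}\in E$, so $P_E(z_n)=y_{n+1}$. Thus the periodic sequence is an orbit of Algorithm 3.1. □

## 5 Conclusions

For admissible problems and the parameters (9), the convergence assertion for Algorithm 3.2 of [13] fails on every nonflat Hadamard manifold of dimension at least three. On bounded regions, limiting the length of the forward step restores it exactly in dimension at most two and in constant curvature. On symmetric Hadamard manifolds of nonconstant curvature, even a small stepsize chosen for the individual problem is not enough, whereas the corrected method converges on compact feasible sets for small stepsizes. We have not settled part (ii) of Theorem 3.3 for surfaces, or part (iii) for nonsymmetric manifolds of dimension at least three.

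## References

1. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491–1498 (2003)
2. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
3. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
4. Hieu, D.V., Strodiot, J.J., Muu, L.D.: Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013
5. Alacaoglu, A., Böhm, A., Malitsky, Y.: Beyond the golden ratio for variational inequality algorithms. arXiv:2212.13955
6. Soe, S., Tam, M.K., Vetrivel, V.: GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975
7. Ferreira, O.P., Lucambio Pérez, L.R., Németh, S.Z.: Singularities of monotone vector fields and an extragradient-type algorithm. J. Glob. Optim. **31**, 133–151 (2005)
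8. Tang, G.J., Huang, N.J.: Korpelevich's method for variational inequality problems on Hadamard manifolds. J. Glob. Optim. **54**, 493–509 (2012)
9. Batista, E.E.A., Bento, G.C., Ferreira, O.P.: An extragradient-type algorithm for variational inequality on Hadamard manifolds. arXiv:1804.09292
10. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J., Tao, M.: Extragradient type methods for Riemannian variational inequality problems. AISTATS, PMLR **238** (2024). arXiv:2309.14155
11. Martínez-Rubio, D., Roux, C., Criscitiello, C., Pokutta, S.: Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186
12. Ferreira, O.P., Gonçalves, M.L.N., González, A.M., Louzeiro, M.S.: Projected gradient method on Hadamard manifolds. arXiv:2609.00540
13. Chen, J., Liu, S.: Extragradient-like method for pseudomonotone equilibrium problems on Hadamard manifolds. J. Inequal. Appl. (2020)
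14. Kristály, A., Li, C., López, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? arXiv:1408.0591
15. Sakai, T.: Riemannian Geometry. Am. Math. Soc., Providence (1996)
16. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
17. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
18. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
19. Zhang, P., Zhang, J., Sra, S.: Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. SIAM J. Optim. **33** (2023)
20. Sanders, J.A., Verhulst, F., Murdock, J.: Averaging Methods in Nonlinear Dynamical Systems, 2nd edn. Springer, New York (2007)
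21. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
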